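# Signal range, irreversible pruning, and the sample complexity of FOCUSS

Claude

*Autonomous unpublished manuscript*

## Abstract

How many measurements are needed to recover a sparse vector by repeatedly rescaling each feature by its current coefficient and refitting? This procedure is FOCUSS, the unsmoothed form of iteratively reweighted least squares with exponent zero. We analyse it from its minimum-norm initialisation, with one $m\times N$ Gaussian design reused at every step. The governing quantity is the range $R=\|x^*\|^2/\min_{x_l^*\ne0}|x_l^*|^2$ of the signal. If $C R\log N\le m\le N^{\varepsilon}$, for absolute constants $C$ and $\varepsilon$, FOCUSS reaches relative error $\tau$ in $O(\log\log(N/\tau))$ iterations with high probability. Conversely, when $\log R=o(\sqrt{\log N})$, it fails below $2R\log N$ measurements, so its sample complexity is $\Theta(R\log N)$. For $k$-sparse signals in this regime, it is the optimal order $k\log N$ when the nonzero entries are comparable, but $k^3\log N$ when they are Gaussian. For every $2\le m\le N-2$, some 2-sparse signals are recovered with probability at most about $m/N$.

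## 1 Introduction

A simple way to learn which features matter is to fit a minimum-norm interpolant, multiply each feature by its coefficient, and repeat. Gorodnitsky and Rao (1997) studied this procedure under the name FOCUSS. It is iteratively reweighted least squares (IRLS) for the penalty $\sum_i\log|x_i|$, and an unregularised diagonal case of the linear recursive feature machine (Radhakrishnan et al., 2025). Its second iterate is least-squares feature priming (Warmuth and Amid, 2023). The iteration converges quadratically near a sparse solution, but it has a great many other attracting fixed points. Local theory therefore leaves a basic question unanswered: *when does FOCUSS, started from the minimum-norm solution, find the sparse vector that generated the data?*

Three lines of work approach this question. For convex penalties, smoothed IRLS has global recovery guarantees and linear rates (Daubechies et al., 2010; Kümmerle et al., 2021, 2026). For nonconvex penalties, the superlinear guarantees assume an iterate already near the signal (Gorodnitsky and Rao, 1997; Daubechies et al., 2010; Peng et al., 2022), and experiments show that removing the smoothing harms recovery (Chartrand and Yin, 2008). Exact asymptotics are available for reweighted regression with a fresh sample at each step (Kaushik et al., 2024). We know of no earlier global recovery guarantee for FOCUSS itself under an undersampled random design, and no sample lower bound separating it from basis pursuit.

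We prove both. The starting point is that unrolling the iteration writes each coefficient as a product of its past correlations, with the earliest carrying the largest exponent. There are three main results.

1. **Global recovery** (Theorem 1). Order $R\log N$ measurements suffice, and the number of iterations is doubly logarithmic.
2. **Matching lower bounds** (Theorems 2 and 3). In the very sparse regime, order $R\log N$ is necessary. For Gaussian coefficients the dependence on sparsity is cubic, and a $k^{3/2}$ lower bound persists until $m$ is within a squared logarithm of $N$.
3. **Failure at every undersampling ratio** (Theorem 4). Without a bound on the range, recovering each 2-sparse signal with probability close to one requires $m$ close to $N$.

Table 1 lists the scope of each result. The longer proofs are in the Supplementary Information (SI).

**Table 1.** Results and their scope. A0 and A1 are defined in Section 2.

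| Result | Scope | Kind of statement |
|---|---|---|
| Theorem 1 | A0; $m\le N^\varepsilon$ | recovery for $m\ge C_0R\log N$ |
| Theorem 2 | A0; $\log m=o(\sqrt{\log N})$ | failure for $m\le(2-\alpha)R\log N$ |
| Theorem 3a–b | A0–A1; $N$ a large power of $k$ | sparsity exponent three |
| Theorem 3c | A0–A1; $N\ge C_1m\log^2N$ | failure for $m=o(k^{3/2})$ |
| Theorem 4 | A0; all $2\le m\le N-2$ | success bound as $R\to\infty$ |

## 2 Setting and signal range

**The iteration.** Let $A\in\mathbb R^{m\times N}$ have columns $a_i$. We observe $y=Ax^*$, where $x^*$ has support $S$ of size $k$. FOCUSS sets $x^0=\mathbf 1$ and

$$x^{t+1}=\arg\min\Big\{\sum_i w_i^2/(x_i^t)^2:\ Aw=y\Big\},\tag{1}$$

with $w_i=0$ required whenever $x_i^t=0$. Thus $x^1$ is the minimum-norm solution. Equivalently,

$$x_i^{t+1}=(x_i^t)^2\langle a_i,\lambda_t\rangle,\qquad \Theta_t\lambda_t=y,\qquad \Theta_t:=\sum_i(x_i^t)^2a_ia_i^\top .\tag{2}$$

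Every solution $\lambda_t$ gives the same iterate. FOCUSS *recovers* $x^*$ if $x^t\to x^*$.

**Assumptions.**

- **A0** Gaussian design: the $a_i$ are independent $\mathcal N(0,I/m)$ vectors, independent of $x^*$, and $1\le k\le m<N$.
- **A1** Gaussian coefficients: the nonzero entries of $x^*$ are independent $\mathcal N(0,1)$ variables.

The signal is deterministic unless A1 is stated. We write $\xi_i=\sqrt m\,a_i$ and $\hat v=v/\|v\|$.

**Definition 1 (Range).** The range of $x^*$ is $R:=\|x^*\|^2/\min_{l\in S}|x_l^*|^2$.

We always have $R\ge k$, with equality when all nonzero magnitudes agree. Under A1, $R$ is of order $k^3$ in probability. Basis pursuit recovers every $k$-sparse signal from $O(k\log(eN/k))$ Gaussian measurements, whatever its range (Candès and Tao, 2006).

## 3 Scores and global recovery

### 3.1 The score of a coordinate

**Proposition 1 (Product formula).** Let $u_s=\hat\lambda_s$. There are scalars $\Lambda_t>0$ such that

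$$(x_i^t)^2=\Lambda_t\prod_{s<t}\langle\xi_i,u_s\rangle^{2^{t-s}}\qquad\text{for all }i.$$

Consequently $|x_i^t|$ is proportional to $\exp(2^t\psi_i(t))$, where the *score* is

$$\psi_i(t):=\sum_{s<t}2^{-s-1}\log|\langle\xi_i,u_s\rangle| .$$

*Proof.* Square (2) and use induction, with $\Lambda_0=1$ and $\Lambda_{t+1}=\Lambda_t^2\|\lambda_t\|^2/m$. ∎

For $m=1$, this unrolling is the share-squaring recursion that Bindra and Panwar (2026, Theorem 8a) solve for learned precisions: the largest initial share wins. For $m>1$, the directions $u_s$ move and depend on the whole design. A single nearly vanishing correlation can then remove a true coordinate, even one that was previously large.

### 3.2 Recovery from the minimum-norm solution

**Theorem 1 (Global recovery).** There are absolute constants $C_0,\varepsilon>0$ such that the following holds for large $N$. Assume A0 and

$$C_0R\log N\le m\le N^\varepsilon .$$

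With probability at least $1-N^{-1/5}$,

$$\|x^t-x^*\|\le2^{-2^j}\|x^*\|\qquad\text{for all integers }j\ge0\text{ and }t\ge\log_2\log N+j .$$

The proof treats the columns outside $S$ collectively as a ridge penalty. This gives a $k$-dimensional recursion, which a leave-one-out argument controls coordinate by coordinate. The penalty is not isotropic, because it remembers every earlier direction $u_s$, and the resulting corrections are not small. Wick's formula shows that they have the same signs as the true coefficients, so they cannot cancel one.

## 4 Irreversible pruning

### 4.1 The range is necessary

**Theorem 2 (Lower bound).** Assume A0 and fix $\alpha\in(0,1)$. Let $N\to\infty$ with $\log m=o(\sqrt{\log N})$ and $R\le e^N$. If $m\le(2-\alpha)R\log N$, the probability of recovery tends to zero.

Together with Theorem 1, this determines the order of the threshold.

**Corollary 1 (Sample complexity).** Under A0, if $\log R=o(\sqrt{\log N})$, the least $m$ for which FOCUSS recovers $x^*$ with probability at least $1/2$ is $\Theta(R\log N)$.

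For many initial steps, $u_s$ stays close to $\hat y$. These steps carry almost all the weight in the score. By the time the residual points towards a weak true feature, its score can no longer catch up.

### 4.2 Gaussian coefficients

**Theorem 3 (Typical signals).** Assume A0–A1 and let $k,N\to\infty$.

(a) (Sufficiency.) If $m/(k^3\log N)\to\infty$ and $m\le N^\varepsilon$, the probability of recovery tends to one.

(b) (Cubic lower bound.) For each $\alpha\in(0,1)$ there is $C_\alpha$ such that, if $N\ge k^{C_\alpha}$ and $m\le k^{3-\alpha}$, it tends to zero.

(c) (Mild undersampling.) There is an absolute $C_1$ such that, if $N\ge C_1m\log^2N$ and $m=o(k^{3/2})$, it tends to zero.

In particular, for $k=N^\theta$ with any fixed $0<\theta<1$, no constant multiple of $k\log N$ measurements suffices.

### 4.3 Signals with very small entries

**Theorem 4 (Any undersampling).** Assume A0 with $2\le k\le m\le N-2$. Let $x^*=e_1+\delta v$, where $v_1=0$ and $v$ has $k-1$ nonzero entries. Then

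$$\limsup_{\delta\downarrow0}\ \mathbb P(\text{FOCUSS recovers }x^*)\le\binom{m}{k-1}\Big/\binom{N-1}{k-1}\le\Big(\frac m{N-1}\Big)^{k-1}.$$

While fitting the large entry, the iteration commits to $m$ other columns. It does so before the small entries influence it, so the choice is uniformly random. The bound is the probability that this choice contains their support.

## 5 Discussion

### 5.1 Relation to prior and recent work

Order $R\log N$ is also the number of measurements that suffices for selecting the $k$ largest marginal correlations (Fletcher et al., 2009). Corollary 1 says that, in the very sparse regime, FOCUSS attains this order without knowing $k$ but does not improve on it. Theorems 2–4 establish a mechanism for the weakness of unsmoothed reweighting observed by Chartrand and Yin (2008).

Several ingredients are adapted from earlier work. The local estimate in Lemma S3 follows the method of Daubechies et al. (2010). Leave-one-out comparison of whole trajectories is used, for example, by Ma et al. (2020). Gorodnitsky and Rao (1997) describe the fixed points of FOCUSS and its generic convergence to sparse ones. Lemma S8 proves the version needed for the minimum-norm start, using a null-set argument of the kind in Lee et al. (2016).

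### 5.2 Limitations

The results concern noiseless data, Gaussian designs and exact arithmetic. The guarantee holds for each fixed signal, not uniformly over signals. The exponent $\varepsilon$ is small, and the constants in Theorems 1 and 2 do not match. We do not claim that $R$ alone determines the threshold outside the regime of Corollary 1. Smoothed iterations and $\ell_p$ penalties with $0<p<1$ are not covered.

### 5.3 Conclusion

FOCUSS can recover a sparse vector from its standard initialisation in doubly logarithmically many steps. In the very sparse regime, its sample complexity is set by the range of the signal. It matches the order of basis pursuit there exactly when $R=O(k)$.

## References

- Ben-Tal, A., Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139.
- Bindra, J. S., Panwar, S. (2026). Novelty geometry, plasticity locus, and interference in hierarchical neural networks. arXiv preprint.
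- Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Candès, E., Tao, T. (2006). Near-optimal signal recovery from random projections: universal encoding strategies? *IEEE Trans. Inf. Theory* 52.
- Chartrand, R., Yin, W. (2008). Iteratively reweighted algorithms for compressive sensing. *ICASSP*.
- Daubechies, I., DeVore, R., Fornasier, M., Güntürk, C. S. (2010). Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.* 63.
- Fletcher, A., Rangan, S., Goyal, V. (2009). Necessary and sufficient conditions for sparsity pattern recovery. *IEEE Trans. Inf. Theory* 55.
- Gorodnitsky, I., Rao, B. (1997). Sparse signal reconstruction from limited data using FOCUSS. *IEEE Trans. Signal Process.* 45.
- Kaushik, C., Romberg, J., Muthukumar, V. (2024). Precise asymptotics of reweighted least-squares algorithms for linear diagonal networks. *NeurIPS*.
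- Kümmerle, C., Masak, T., Stöger, D. (2026). Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765.
- Kümmerle, C., Mayrink Verdun, C., Stöger, D. (2021). Iteratively reweighted least squares for basis pursuit with global linear convergence rate. *NeurIPS*.
- Lee, J., Simchowitz, M., Jordan, M., Recht, B. (2016). Gradient descent only converges to minimizers. *COLT*.
- Ma, C., Wang, K., Chi, Y., Chen, Y. (2020). Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* 20.
- Peng, L., Kümmerle, C., Vidal, R. (2022). Global linear and local superlinear convergence of IRLS for non-smooth robust regression. *NeurIPS*.
- Radhakrishnan, A., Belkin, M., Drusvyatskiy, D. (2025). Linear recursive feature machines provably recover low-rank matrices. *PNAS* 122.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
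- Warmuth, M., Amid, E. (2023). Open problem: learning sparse linear concepts by priming the features. *COLT*.

---

# Supplementary Information

## S1 Proofs of the main results

The iterates $x^t$, $t\ge1$, scale with $x^*$, so in Sections S1.1–S1.3 we take $\|x^*\|=1$ and $N$ large. Products, quotients and logarithms of vectors are entrywise.

The letter $C$ denotes an absolute constant and $K_t$ a quantity $\exp(C2^t)$. Both may change between occurrences. We choose $\varepsilon$ small after these constants, and $C_0$ large after $\varepsilon$. Put

$$n=N-k,\qquad\omega=N^{-1/4},\qquad T=\lfloor\log_2(\varepsilon\log N)\rfloor ,$$

so that $K_t\le N^{C\varepsilon}$ for $t\le T$. Standard Gaussian norm and singular-value bounds, Gaussian concentration and Dudley's inequality are as in Vershynin (2018).

### S1.1 Lemmas

For a tuple $u=(u_0,\dots,u_{t-1})$ of unit vectors and $\xi\sim\mathcal N(0,I_m)$, define

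$$F_u(\xi)=\prod_{s<t}\langle\xi,u_s\rangle^{2^{t-s}},\qquad Z_u=\mathbb EF_u,\qquad\Sigma_u=\frac{\mathbb E[F_u\xi\xi^\top]}{Z_u},$$

$$\mathcal E_u=\frac1{nZ_u}\sum_{i\notin S}F_u(\xi_i)\xi_i\xi_i^\top-\Sigma_u .$$

The polynomial $F_u$ has degree $q=2^{t+1}-2$. Write $|u-u'|=\max_s\|u_s-u_s'\|$.

**Lemma S1 (Gaussian products).**

(a) We have $K_t^{-1}\le2^{-t2^t}Z_u\le K_t$ and $|\log Z_u-\log Z_{u'}|+\|\Sigma_u-\Sigma_{u'}\|\le K_t|u-u'|$.

(b) We have $\Sigma_u=I+\sum_su_s\ell_s^\top$ with $\|\ell_s\|\le K_t$, and $\operatorname{tr}\Sigma_u=m+q$. If $u_0,\dots,u_{t-1},v$ have pairwise nonnegative inner products, then $\langle\ell_s,v\rangle\ge0$.

(c) If $u$ is independent of the columns outside $S$, then $\mathbb E\sup_{|u'-u|\le m^{-1/2}}\|\mathcal E_{u'}\|\le K_tm/\sqrt n$.

*Proof.* (a) A unit linear form in $\xi$ has $L^p$ norm at most $\sqrt p$. By Hölder's inequality, a product of at most $q+2$ such forms has $L^2$ norm at most

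$$(2^{t+2})^{2^t}\le K_t2^{t2^t}.\tag{S1}$$

This bounds $Z_u$ above.

For the lower bound, let $Q=\mathcal N(0,I+\sum_s2^{t-s}u_su_s^\top)$. Its relative entropy with respect to $\mathcal N(0,I)$ is at most $q/2$. Under $Q$, the form $\langle\xi,u_s\rangle$ has variance at least $2^{t-s}$. Since $\mathbb E\log|g|>-1$ for a standard normal $g$, Jensen's inequality gives

$$\log Z_u\ge\mathbb E_Q\log F_u-\frac q2\ge\sum_{j=1}^t2^j\Big(\frac j2\log2-1\Big)-\frac q2\ge t2^t\log2-C2^t .$$

The Lipschitz estimates follow by changing one linear factor at a time, applying (S1), and dividing by this lower bound.

(b) Gaussian integration by parts gives the formula with

$$\ell_s=2^{t-s}Z_u^{-1}\,\mathbb E\big[F_u(\xi)\,\xi/\langle\xi,u_s\rangle\big].$$

The norm bound follows from (S1) and (a). The trace follows from $\langle\ell_s,u_s\rangle=2^{t-s}$. The quantity $\langle\ell_s,v\rangle$ is a positive multiple of the expectation of a product of centred Gaussian variables. By Wick's formula, that expectation is a sum of products of their covariances, all nonnegative.

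(c) List the $q$ factors of $F_u$ as $\langle\xi,v_j\rangle$ and expand $F_{u'}$ in the differences $v_j'-v_j$. For $J\subseteq\{1,\dots,q\}$, the corresponding term of $F_{u'}\xi\xi^\top$ is the tensor

$$\prod_{j\notin J}\langle\xi,v_j\rangle\ \xi^{\otimes(|J|+2)}$$

contracted with $|J|$ vectors of norm at most $m^{-1/2}$. This tensor does not depend on $u'$.

The $L^p$ norm of $\|\xi\|$ is at most $\sqrt{mp}$ for $p\geq2$. Hölder's inequality and independence therefore bound the expected Hilbert–Schmidt deviation of the tensor's sample mean by $n^{-1/2}m^{1+|J|/2}K_t2^{t2^t}$. Sum over the $2^q$ sets $J$ and use the lower bound on $Z_{u'}$. ∎

Now let $u$ be the first $t$ directions of FOCUSS, and put $\sigma_t=n\Lambda_tZ_u/m$. For $l\in S$, define

$$o_l^t:=\frac{(x_l^t)^2}{\sigma_t}=\frac mn\,\frac{F_u(\xi_l)}{Z_u},\qquad O_t:=\operatorname{diag}(o^t).\tag{S2}$$

Proposition 1 gives

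$$\Theta_t/\sigma_t=A_SO_tA_S^\top+\Sigma_u+\mathcal E_u .\tag{S3}$$

The closed form in (S2) is equivalent to $o_l^0=m/n$ and

$$o_l^{t+1}=n\,\frac{Z_u^2}{Z_{(u,u_t)}}\,\big(o_l^t\langle a_l,u_t\rangle\big)^2 .\tag{S4}$$

**Lemma S2 (Basic solutions; Ben-Tal and Teboulle, 1990).** Suppose that every $m$ columns of $A$ are independent. For any weights for which (1) is feasible, its solution is a convex combination of the basic solutions $A_B^{-1}y$, $|B|=m$, extended by zeros.

The coefficients, given by the Cauchy–Binet formula, are proportional to $\det(A_B)^2\prod_{i\in B}(x_i^t)^2$. If fewer than $m$ weights are nonzero, the solution is itself basic.

**Lemma S3 (Quadratic basin).** Suppose that $\|A_S^\top A_S-I\|\le1/4$ and all $\|a_i\|\le3/2$. Let

$$\tau_t=\sum_{i\notin S}(x_i^t)^2\Big/\min_{l\in S}(x_l^t)^2 .$$

If $32R\tau_t\le1$, then $\|x^{t+1}-x^*\|\le6\tau_t$ and $\tau_{t+1}\le16R\tau_t^2$.

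*Proof.* The difference $h=x^{t+1}-x^*$ lies in $\ker A$, so $\|h_S\|\le2\|h_{S^c}\|_1$. Optimality in (1) gives

$$\sum_i\frac{h_i^2}{(x_i^t)^2}=-\sum_{l\in S}\frac{x_l^*h_l}{(x_l^t)^2},$$

where zero weights are omitted. By Cauchy–Schwarz, $\|h_{S^c}\|_1^2\le\tau_t\|h_S\|$. Hence $\|h_{S^c}\|_1\le2\tau_t$ and $\|h_S\|\le4\tau_t\le R^{-1/2}/2$. Both claims follow. ∎

### S1.2 Global recovery

Flipping signs of columns, assume $x_l^*>0$ on $S$, and regard $x^*$ as a vector in $\mathbb R^S$. Let $E=A_S^\top A_S-I$. For diagonal $O\succeq0$ and $\Pi=O(I+O)^{-1}$, whenever $\|E\|<1$,

$$(I+A_SOA_S^\top)^{-1}A_S=A_S(I+\Pi E)^{-1}(I-\Pi).\tag{S5}$$

For $\gamma\in[1,N^2]^T$, define the *ridge recursion* by $\bar o^0=(m/n)\mathbf 1$ and

$$\bar\pi^t=\frac{\bar o^t}{1+\bar o^t},\qquad h_t=(I+\bar\Pi_tE)^{-1}(I-\bar\Pi_t)x^*,\qquad z_t=x^*-h_t,\qquad\bar o^{t+1}=\gamma_tz_t^2,\tag{S6}$$

where $\bar\Pi_t=\operatorname{diag}(\bar\pi^t)$. Let $f(v)=v-\log(1+e^v)$. It is 1-Lipschitz, and $\log\bar\pi=f(\log\bar o)$.

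**Lemma S4 (Coordinatewise control).** Under the hypotheses of Theorem 1, with probability at least $1-C/N$, we have $\|E\|\le1/4$ and

$$|(Eh_t)_l|\le x_l^*/2\qquad\text{for all }l\in S,\ t\le T,\ \gamma\in[1,N^2]^T .$$

*Proof.* With probability at least $1-1/N$,

$$\|E\|\le\eta:=C\sqrt{(k+\log N)/m}\le1/4 .$$

Let $\chi$ clip coordinate $l$ to $[-x_l^*/2,x_l^*/2]$. With $g_t=\log\gamma_t$, consider the clipped recursion

$$z_t=\bar\pi^t\big(x^*+\chi(Eh_t)\big),\qquad h_t=x^*-z_t,\qquad\log\bar\pi^{t+1}=f(g_t+2\log z_t).$$

It determines $h_t$ uniquely by contraction, and $|h_{t,l}|\le x_l^*$. It suffices to prove the claim for this recursion, which then coincides with (S6).

If $k\le\log N$, then $|(Eh_t)_l|\le\eta\le C/\sqrt{C_0R}\le x_l^*/2$. Assume from now on that $k>\log N$. Since $R\ge k$, we have $\eta^22^T\le C/C_0$ and $\eta T\le1$.

*Stability.* Compare two clipped runs with parameters $g$ and $g'$, where $Eh_t$ is replaced by $Eh_t+b_t$ in the first. Let

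- $U_t$ be the norm of the difference in $x^*\log\bar\pi^t$;
- $H_t$ be the norm of the difference in $h_t$;
- $D_t$ be the norm of the difference in the clipped terms.

Then

$$D_t\le\eta H_t+\|b_t\|,\qquad H_t\le\tfrac32U_t+D_t,\qquad U_{t+1}\le|g_t-g_t'|+2U_t+4D_t .$$

Thus $U_{t+1}\le(2+8\eta)U_t+|g_t-g_t'|+6\|b_t\|$. As $U_0=0$ and $\eta T\le1$,

$$H_t\le C2^T\big(\|g-g'\|_\infty+\max_s\|b_s\|\big).\tag{S7}$$

The same estimate holds for the recursion on any subset of $S$.

*Leaving out a column.* Fix $j\in S$ and put $S'=S\setminus\{j\}$. Let $\tilde h_t(g)$ be the clipped run on $S'$, using the corresponding principal submatrix of $E$. It does not depend on $a_j$.

The restriction of the full run to $S'$ solves the same equations with forcing $b_t=E_{S',j}h_{t,j}$, of norm at most $\eta x_j^*$. By (S7),

$$|(Eh_t)_j|\le(\eta+C2^T\eta^2)x_j^*+|\langle a_j,A_{S'}\tilde h_t(g)\rangle| .$$

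Condition on $A_{S'}$, with $\|E_{S',S'}\|\le\eta$. The Gaussian process $g\mapsto\langle\xi_j,A_{S'}\tilde h_t(g)\rangle$ has variance at most 2. By (S7), its covering numbers at scale $r\le3$ are at most $(C\log^2N/r)^T$. Dudley's inequality bounds its expected absolute supremum by $C\sqrt{T\log\log N}$.

By Gaussian concentration, the supremum is at most $C\sqrt{\log N}$ with probability at least $1-N^{-3}$. A union bound over $j$ and $t$ bounds the last term of the display by $C/\sqrt{C_0R}$. Taking $C_0$ large completes the proof. ∎

*Proof of Theorem 1.* Work on the event of Lemma S4, and assume $1/2\le\|a_i\|\le3/2$ for all $i$. These hold with probability at least $1-C/N$.

**Step 1: a reference trajectory.** Put $r_t=A_Sh_t$ and $\phi^t=1+Eh_t/x^*$. The entries of $\phi^t$ lie in $[1/2,3/2]$, and

$$z_t=\bar\pi^t\phi^tx^*,\qquad A_S^\top r_t=(1-\bar\pi^t)\phi^tx^*,\qquad\|r_t\|\asymp\|(1-\bar\pi^t)x^*\| .\tag{S8}$$

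Choose the parameters of (S6) successively as

$$\gamma_t=\frac{nZ_t^2}{\|r_t\|^2Z_{t+1}},\qquad Z_t:=Z_{(\hat r_0,\dots,\hat r_{t-1})}.$$

Stop at the first time $t_*$ for which $\min_l\bar o_l^{t_*}\ge m^2$ or $t_*=T$.

For $t<t_*$, we have $m^{-3}\le\|r_t\|\le2$. Lemma S1(a) then gives $N^{1-C\varepsilon}\le\gamma_t\le N^2$, so Lemma S4 applies inductively. This trajectory depends only on $A_S$.

For $t<t_*$, we also have $\bar o^{t+1}\ge N^{0.9}(\bar\pi^t)^2$. Thus, once $\bar\pi_l^s\ge\omega$, every later $\bar o_l^t$ is at least $N^{0.4}$. It follows that

$$\bar\pi_l^s(1-\bar\pi_l^t)\le\omega\qquad(s<t\le t_*).\tag{S9}$$

In particular $1-\bar\pi^t\le1-\bar\pi^s+\omega$, and hence

$$\|(1-\bar\pi^t)x^*\|+\|r_t\|\le C\|r_s\|\qquad(s<t\le t_*).\tag{S10}$$

For $s<t<t_*$, equations (S8) and (S9) give

$$\langle r_s,r_t\rangle=\sum_l(1-\bar\pi_l^s\phi_l^s)(1-\bar\pi_l^t)\phi_l^t(x_l^*)^2\ge\frac1{2R(1+m^2)}-3\omega\ge m^{-3}.\tag{S11}$$

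We claim that $\min_l\bar o_l^{t_*}\ge m^2$. Otherwise $t_*=T$, and some $l$ has $\bar o_l^T<m^2$, hence $\bar\pi_l^s<\omega$ for all $s<T$. By (S8), $\langle\xi_l,\hat r_s\rangle^2\ge m/(64R)$ for these $s$.

Since $z_t=\bar o^tA_S^\top r_t$, the reference trajectory obeys (S4), and hence the closed form in (S2), with directions $\hat r_s$. Using $Z_T\le(C\log N)^{2^T}$,

$$\bar o_l^T\ge\frac1N\,\frac{(C_0\log N/64)^{2^T-1}}{(C\log N)^{2^T}}\ge N^{-2}(C_0/C)^{\varepsilon\log N/2}\ge N$$

for large $C_0$. This is a contradiction.

**Step 2: FOCUSS follows the reference.** By Lemma S1(c) and Markov's inequality, outside an event of probability $N^{-1/4+C\varepsilon}$, we have $\|\mathcal E_u\|\le\omega$ for every $t\le t_*$ and every $u$ within $m^{-1/2}$ of $(\hat r_0,\dots,\hat r_{t-1})$. Assume this too.

Let $\pi^t=o^t/(1+o^t)$ and $\Pi_t=\operatorname{diag}(\pi^t)$. We construct vectors $\nu_s$, with pairwise positive inner products, such that we may take $u_s=\hat\nu_s$ in FOCUSS. Define

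$$\delta_t=\omega+\max_{s\le t}\|x^*\log(\pi^s/\bar\pi^s)\|+\max_{s<t}\|\nu_s-r_s\| .$$

We show that $\delta_{t+1}\le K_t\delta_t$ for $t<t_*$. Since $\delta_0=\omega$ and $\sum_{s<t}2^s<2^t$, this gives $\delta_t\le N^{-1/4+C\varepsilon}$. In the inductive step we may therefore use $K_t\delta_t=o(m^{-4})$.

Fix $t<t_*$. The earlier directions lie within $2m^3\delta_t\le m^{-1/2}$ of the reference ones. By (S3) and Lemma S1(b),

$$\Theta_t/\sigma_t=M+\sum_{s<t}\nu_sL_s^\top+\mathcal E,\qquad M:=I+A_SO_tA_S^\top,\qquad L_s:=\ell_s/\|\nu_s\| .$$

Here $\|\mathcal E\|\le\omega$, and (S10) gives $\|L_s\|\le K_t/\|r_t\|$.

We have $y-\nu_s=A_Sz_s+(r_s-\nu_s)$, and (S9) gives $\|(I-\Pi_t)z_s\|\le C\delta_t$. Applying (S5) yields

$$\|M^{-1}(y-\nu_s)\|\le C\delta_t ,$$

$$\|M^{-1}y-r_t\|=\|A_S(I+\Pi_tE)^{-1}(\Pi_t-\bar\Pi_t)\phi^tx^*\|\le C\delta_t .$$

Define $\nu_t$ by the linear equation

$$M\nu_t=y+\sum_{s<t}\beta_s(y-\nu_s)-\mathcal E\nu_t,\qquad\beta_s:=\langle L_s,\nu_t\rangle .\tag{S12}$$

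After multiplication by $M^{-1}$, the part of the right side that is linear in $\nu_t$ has operator norm at most $K_t\delta_t/\|r_t\|<1/2$. So the solution exists and satisfies

$$\|\nu_t-r_t\|\le K_t\delta_t,\qquad|\beta_s|\le K_t .$$

By (S11), $\langle\nu_s,\nu_t\rangle>0$ for all $s<t$. Lemma S1(b) now gives $\beta_s\ge0$. Rearranging (S12),

$$(\Theta_t/\sigma_t)\nu_t=\Big(1+\sum_s\beta_s\Big)y ,$$

so we may take $u_t=\hat\nu_t$.

It remains to compare $\pi^{t+1}$ with $\bar\pi^{t+1}$. Put $\tilde x=O_tA_S^\top\nu_t$, so that $M\nu_t=\nu_t+A_S\tilde x$. Equation (S12) and $\|E\|\le1/4$ imply

$$\Big\|\tilde x-z_t-\sum_s\beta_sz_s\Big\|\le K_t\delta_t .$$

Substitute this into the identity $\tilde x=\Pi_t(\tilde x+A_S^\top\nu_t)$ and use (S8). We obtain

$$\tilde x=\pi^t\phi^tx^*(1+\rho+\zeta),\qquad\rho:=\sum_{s<t}\beta_s\bar\pi^s\phi^s/\phi^t\ge0,\qquad\|x^*\zeta\|\le K_t\delta_t .$$

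In particular every entry of $\tilde x$ is positive.

By (S4), $o^{t+1}=\gamma_t'\tilde x^2$, where $\gamma_t'$ is $\gamma_t$ with each $r_s$ replaced by $\nu_s$. Lemma S1(a) and (S10) give $|\log(\gamma_t'/\gamma_t)|\le K_t\delta_t/\|r_t\|$. Therefore $\Delta:=\log(o^{t+1}/\bar o^{t+1})$ satisfies, entrywise,

$$\Delta\ge-1,\qquad|\Delta|\le K_t\delta_t/\|r_t\|+2|\log(\pi^t/\bar\pi^t)|+2\rho+4|\zeta| .$$

Since $f'(v)=1/(1+e^v)$, we have $f'(v+w)\le e\,f'(v)$ for $w\ge-1$. Hence

$$|\log(\pi^{t+1}/\bar\pi^{t+1})|\le e\,(1-\bar\pi^{t+1})|\Delta| .$$

Multiply by $x^*$ and take norms. The first term in the bound on $|\Delta|$ contributes at most $K_t\delta_t$ by (S10). The term $\rho$ contributes at most $K_t\omega$ by (S9). The other two contribute at most $K_t\delta_t$ directly. Thus $\delta_{t+1}\le K_t\delta_t$.

**Step 3: entry into the basin.** Steps 1 and 2 give $\min_lo_l^{t_*}\ge m^2/2$. Taking the trace of the off-support part of (S3),

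$$\sum_{i\notin S}(x_i^{t_*})^2\le4\sigma_{t_*}(m+q+m\omega)\le8m\sigma_{t_*}.$$

So $\tau_{t_*}\le16/m\le1/(32R)$. Lemma S3 yields $16R\tau_{t_*+j}\le2^{-2^j}$ and $\|x^{t_*+j+1}-x^*\|\le2^{-2^j}$. Finally, $t_*+1\le\log_2\log N$. ∎

### S1.3 Irreversible pruning

In this subsection, "with high probability" means with probability tending to one. Let $T_1=\lceil2\log_2N\rceil$ and $\psi_i=\psi_i(T_1)$.

**Lemma S5 (A score gap is permanent).** Assume A0 and $R\le e^N$. With high probability, the following holds: if $j\in S$ and $\psi_i-\psi_j\ge N^{-1/2}$ for some $i$, then $x_j^t\to0$.

*Proof.* With high probability all $\|a_i\|\le N$, and every set $I$ of $m-1$ indices satisfies

$$\operatorname{dist}(a_i,\operatorname{span}A_I)\ge e^{-2N}\quad(i\notin I),\qquad\operatorname{dist}(y,\operatorname{span}A_I)\ge e^{-2N}\|x^*_{I^c}\| .$$

Indeed, conditional on $A_I$, each inequality fails with probability at most $\sqrt m\,e^{-2N}$, and there are at most $(N+1)2^N$ of them.

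Thus every $m\times m$ submatrix has $\|A_B^{-1}\|\le\sqrt m\,e^{2N}$, and Lemma S2 gives $\|x^t\|\le e^{3N}$. The score gap then implies $|x_j^{T_1}|\le e^{3N-N^{3/2}}\le e^{-12N}$.

Suppose that $|x_j^t|\le e^{-12N}$. Let $I$ index the $m-1$ largest magnitudes of $x^t$ other than $j$. Since $y=Ax^t$,

$$e^{-5N/2}\le\operatorname{dist}(y,\operatorname{span}A_I)\le N^2\max_{i\notin I}|x_i^t| .$$

The maximum is not attained at $j$, so $m$ entries of $x^t$ have magnitude at least $e^{-3N}$. It follows that $\Theta_t\succeq m^{-1}e^{-10N}I$ and $|\langle a_j,\lambda_t\rangle|\le e^{11N}$. By (2), $|x_j^{t+1}|\le e^{-N}|x_j^t|$. Induction finishes the proof. ∎

**Lemma S6 (A column survives).** Let $\xi_i$, $i\in G$, be i.i.d. vectors whose projections on unit vectors all have density at most $D\ge1$. Suppose that $Cm\log^2N\le|G|\le N$, with $C$ large enough. With probability at least $1-1/N$, for every $t_0$ and every sequence of unit vectors $u_s$, some $i\in G$ satisfies

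$$\sum_{t_0\le s<T_1}2^{-s-1}\log|\langle\xi_i,u_s\rangle|\ge-2^{-t_0}\log(32D).$$

*Proof.* We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of VC dimension $V$, it implies that, with probability at least $1-1/N$, every set of probability $P$ contains at most $2P|G|+CV\log N$ sample points.

Slabs have $V=O(m)$. Hence the slabs

$$|\langle\xi,u_s\rangle|\le2^{t_0-s}/(16D),\qquad t_0\le s<T_1,$$

together contain at most $|G|/2+CT_1m\log N<|G|$ points. Any remaining point satisfies the bound. ∎

**Lemma S7 (Early directions).** Assume A0. Put $\bar m=m+\log N$ and suppose that $\bar m^2\le N^\varepsilon$. Let $t_0\ge1$ be the largest integer with $\bar m^{2^{t_0}}\le N^\varepsilon$. With high probability, for all $i$ and all $s<t_0$,

$$\|\xi_i\|^2\le C\bar m,\qquad|\langle\xi_i,u_s-\hat y\rangle|\le N^{-1/8}.$$

*Proof.* The norm bound is standard. By Lemma S1(c), with high probability $\|\mathcal E_u\|\le\omega$ for all tuples of length $t<t_0$ within $m^{-1/2}$ of $(\hat y,\dots,\hat y)$. At that tuple, $\Sigma_u=I+q\hat y\hat y^\top$. By (S2),

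$$\|A_SO_tA_S^\top\|\le K_tk(C\bar m)^{2^t}/n\le\omega .$$

Let $\delta_t=\omega+\max_{s<t}\|u_s-\hat y\|$. While $\delta_t\le N^{-1/5}$, equation (S3) and Lemma S1(a) give

$$\|\Theta_t/\sigma_t-(I+q\hat y\hat y^\top)\|\le K_t\delta_t .$$

Solving $\Theta_t\lambda_t=y$ gives $\delta_{t+1}\le K_t\delta_t$. By induction $\delta_{t_0}\le N^{-1/4+C\varepsilon}$, which implies the claim. ∎

*Proof of Theorem 2.* Fix $b\in(0,2)$. Let $\theta=\sqrt{b\log N}$ and

$$G=\{i\notin S:\langle\xi_i,\hat y\rangle\ge\theta\}.$$

With high probability $|G|=N^{1-b/2-o(1)}$. Given $y$ and $G$,ahead of any other information, these columns are i.i.d.

Each has a truncated Gaussian component along $\hat y$, of density at most $C\theta$, and an independent standard Gaussian component orthogonal to $\hat y$. Every unit projection therefore has density at most $D=C\theta\le C\sqrt{\bar m}$.

Suppose that Lemmas S6 and S7 apply. Use Lemma S7 before $t_0$ and Lemma S6 afterwards. With high probability, some $i\in G$ satisfies, for every $j\in S$,

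$$\psi_i-\psi_j\ge(1-2^{-t_0})\log\frac{\theta-N^{-1/8}}{|\langle\xi_j,\hat y\rangle|+N^{-1/8}}-\frac{C\log^2\bar m}{\varepsilon\log N}.\tag{S13}$$

Here we used $2^{-t_0}\le2\log\bar m/(\varepsilon\log N)$.

Under the hypotheses of the theorem, both lemmas apply with $b=2-\alpha/2$, and the last term of (S13) tends to zero. Let $j$ index a smallest nonzero magnitude of $x^*$. Given $y$, the variable $\langle\xi_j,\hat y\rangle$ is Gaussian with mean $x_j^*\sqrt m\|y\|$ and variance at most one. Since $\sqrt m\|y\|=\sqrt m+O_{\mathbb P}(1)$,

$$|\langle\xi_j,\hat y\rangle|\le\sqrt{m/R}+O_{\mathbb P}(1)\le\sqrt{(2-\alpha)\log N}+O_{\mathbb P}(1).$$

The right side of (S13) exceeds a positive constant with high probability. Lemma S5 shows that recovery fails. ∎

*Proof of Theorem 3.* For the unnormalised signal, $\|x^*\|^2=O_{\mathbb P}(k)$ and $1/\min_l|x_l^*|=O_{\mathbb P}(k)$. So $R=O_{\mathbb P}(k^3)$, and (a) follows from Theorem 1. Also $R\le e^N$ with high probability, so the preceding lemmas may be applied conditional on $x^*$.

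For an orthogonal $k\times k$ matrix $Q$, the map $(A_S,x_S^*)\mapsto(A_SQ,Q^\top x_S^*)$ preserves the joint law. It also fixes $y$ and $AA^\top$, and hence $u_0$. Therefore $A_S^\top\hat y$ and $A_S^\top u_0$ are spherically symmetric in $\mathbb R^k$.

Their norms are at most $\|A_S\|\le3$ with high probability. The smallest coordinate magnitude of a uniform unit vector in $\mathbb R^k$ is $O_{\mathbb P}(k^{-3/2})$. Thus

$$\min_{j\in S}|\langle\xi_j,\hat y\rangle|+\min_{j\in S}|\langle\xi_j,u_0\rangle|=O_{\mathbb P}(\sqrt m\,k^{-3/2}).\tag{S14}$$

(b) For large $C_\alpha$, inequality (S13) applies with $b=1$. By (S14), for some $j$ its first term is at least $(\alpha/8)\log k$ with high probability. Its subtracted term is at most $C\log k/(\varepsilon C_\alpha)+o(1)$. For large $C_\alpha$ the gap tends to infinity, and Lemma S5 applies.

(c) Apply Lemma S6 with $G=S^c$, $D=1$ and $t_0=0$. Some $i$ has $\psi_i\ge-\log32$. Let $j$ attain the second minimum in (S14). Bounding all its later correlations by $3\sqrt m$ gives

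$$e^{2\psi_j}\le3\sqrt m\,|\langle\xi_j,u_0\rangle|=O_{\mathbb P}(mk^{-3/2})=o_{\mathbb P}(1).$$

Lemma S5 applies again. ∎

### S1.4 Signals with very small entries

**Lemma S8 (An independent target selects a basis).** Let $A'$ be an $m\times n'$ Gaussian matrix with $n'>m$, and let $y'$ be an independent Gaussian vector. Almost surely, FOCUSS on $(A',y')$ converges to a vector with exactly $m$ nonzero entries.

*Proof.* Multiplying each coordinate by the corresponding column norm turns the iteration into (1) for the column-normalised matrix $\hat A$. Its starting point becomes the vector of column norms, which has a density and is independent of $(\hat A,y')$. It therefore suffices to treat almost every starting point.

Almost surely, every $m$ columns are independent, and every point of $\mathcal A=\{w:\hat Aw=y'\}$ has at least $m$ nonzero entries. The update map $\Phi$ is then rational and smooth near $\mathcal A$.

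*Convergence.* By Lemma S2, the iterates $w^t$, $t\ge1$, lie in a compact subset of $\mathcal A$. So $|w_i^{t+1}|\le L|w_i^t|^2$ for some $L$. Each coordinate either stays at least $1/L$ in magnitude or tends to zero summably. Let $B$ be the first set of coordinates. Feasibility gives $|B|\ge m$.

Compare $w^{t+1}$ in (1) with the feasible point supported on $B$ nearest to $w^t$. This gives

$$\sum_{i\in B}(w_i^{t+1}/w_i^t)^2\le|B|+e_t,\qquad\sum_t|e_t|<\infty .$$

Since $\log v\le v-1$, the function $V(w)=\sum_{i\in B}\log w_i^2$ satisfies $V(w^{t+1})\le V(w^t)+e_t$. It is bounded along the orbit, so $V(w^t)$ converges.

Every limit point $w$ has support $B$ and satisfies

$$0=V(\Phi w)-V(w)\le\sum_{i\in B}\big((\Phi w)_i/w_i\big)^2-|B|\le0 .$$

Uniqueness of the minimiser in (1) gives $\Phi w=w$.

Fixed points with support $B$ are the critical points of $V$ on the feasible points with that support. There are finitely many, by strict concavity in each orthant. Since all limit points are fixed, $w^{t+1}-w^t\to0$. The orbit therefore converges.

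*Instability.* Let $w$ be a fixed point with $|B|>m$. On $B$ we have $w_i\langle\hat a_i,\lambda\rangle=1$. Differentiating (2) shows that $D\Phi(w)$ maps into the nonzero space $W=\ker\hat A\cap\mathbb R^B$ and equals $2I$ there. Thus $D\Phi(w)=2Q$ for a projection $Q$ onto $W$.

In a small ball around $w$, consider the difference $d$ between two orbits. The condition $\|Qd\|\ge\|(I-Q)d\|$ is preserved, and under it $\|Qd\|$ grows by at least $3/2$ per step. Each translate of $W$ therefore contains at most one point whose orbit stays in the ball. By Fubini's theorem, these points form a null subset of $\mathcal A$.

*Preimages.* The minimum-norm solution for $A'$ almost surely has no zero entry. Hence there are $w\in\mathcal A$ and $\lambda$ with $w_i\langle\hat a_i,\lambda\rangle>0$ for all $i$. The feasible points with these signs form a bounded set, because on it $\sum_i|w_i||\langle\hat a_i,\lambda\rangle|=\langle y',\lambda\rangle$.

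Maximising $\sum_i\log w_i^2$ on this set gives a fixed point of full support. There $D\Phi=2I$ on $\ker\hat A$. Being rational, both $\Phi:\mathcal A\to\mathcal A$ and $\Phi:\mathbb R^{n'}\to\mathcal A$ are submersions almost everywhere, so preimages of null sets are null. The starting points converging to a fixed point with $|B|>m$ thus form a null set. ∎

*Proof of Theorem 4.* Let $A'$ be $A$ without its first column, and let $J=\operatorname{supp}v$.

*The case $\delta=0$.* Given $x_1$, the remaining coordinates solve $A'x_{-1}=(1-x_1)a_1$. Minimising (1) first over these coordinates and then over $x_1$ shows inductively that

$$0<x_1^t<1,\qquad x_{-1}^t=(1-x_1^t)w^t\qquad(t\ge1),\tag{S15}$$

where $w^t$ is FOCUSS on $(A',a_1)$.

By Lemma S8, $w^t$ converges to a vector supported on an $m$-set $B$. Exchangeability makes $B$ uniform in $\{2,\dots,N\}$. Hence $\mathbb P(J\subseteq B)$ is the ratio in the theorem. By Fatou's lemma, it remains to prove failure for all small $\delta$, for almost every $A$ with some $j\in J\setminus B$.

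*A contraction uniform in $\delta$.* Fix such an $A$ and $j$. Constants in this paragraph may depend on $A$ and $v$, but not on $\delta$. Let $x$ be an iterate after the start, $x'$ its successor and $\lambda$ the multiplier in (2). Put

$$s=\delta+|1-x_1|,\qquad s'=\delta+|1-x_1'| .$$

Feasibility reads

$$A'x_{-1}=(1-x_1)a_1+\delta Av .\tag{S16}$$

Lemma S2, applied to $A$ and to $A'$, gives $|x_1'|\le C$ and $\|x_{-1}'\|\le Cs'$.

We claim that $\|\lambda\|\le Cs'/s^2$ whenever $|x_j|\le c_2s$ and $\delta\le c_1/2$, for suitably small $c_1,c_2>0$. There are two cases.

- **$\delta\le c_1s$.** The right side of (S16) is at distance at least $cs$ from the span of any $m-1$ columns of $A'$. So $m$ entries of $x_{-1}$ have magnitude at least $c's$. For each of them, $|\langle a_i,\lambda\rangle|=|x_i'|/x_i^2\le Cs'/s^2$. These columns form a basis, which proves the claim.

- **$\delta>c_1s$.** Now $s\le1/2$ and $|x_1|\ge1/2$. Almost surely, $a_1$, $Av$ and any $m-2$ columns of $A'$ other than $a_j$ are linearly independent. Equation (S16) and $|x_j|\le c_2s$ then force $m-1$ entries of $x_{-1}$ to have magnitude at least $cs$. Their correlations with $\lambda$ are bounded as before. Also $|\langle a_1,\lambda\rangle|\le C\le C's'/s^2$, because $s'\ge\delta>c_1s$. Together these columns form a basis.

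Consequently

$$\frac{|x_j'|}{s'}\le C\Big(\frac{|x_j|}s\Big)^2\qquad\text{whenever }\frac{|x_j|}s\le c_2 .$$

Once this ratio is below $c_3=\min(c_2,1/(2C))$, it tends to zero.

*Conclusion.* At $\delta=0$, equation (S15) shows that the ratio at time $t$ equals $|w_j^t|$. Choose $t$ with $|w_j^t|<c_3/2$. All kernels up to that time are invertible, so the iterates are continuous in $\delta$ at zero. For every sufficiently small $\delta>0$, the ratio is therefore below $c_3$ at time $t$ and then tends to zero. Recovery would make it tend to $|v_j|>0$. ∎
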